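# A short convergence proof for a descent algorithm for generalized complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the global convergence theorem of Tawhid et al. (2018) for their descent algorithm for the generalized complementarity problem GCP$(f,g)$. The setting is theirs: $f$ and $g$ are $C^1$, $\nabla g$ is nonsingular, $\nabla g^{-1}\nabla f$ is positive semi-definite, and the merit function is differentiable, satisfies sign conditions and has bounded level sets. Like the original proof, ours uses continuity of the search direction. The points at which a fixed trial step strictly passes the line search form an open set, and each visit to that set reduces the merit function by a fixed factor. No case distinction, limit of step sizes or mean value theorem is needed.

**Keywords** Generalized complementarity problem · Merit function · Generalized Fischer-Burmeister function · Descent algorithm · Global convergence

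## 1 Introduction

Given $C^1$ functions $f,g:\mathbb R^n\to\mathbb R^n$, the generalized complementarity problem GCP$(f,g)$ asks for a point $x^*$ with

$$f(x^*)\ge 0,\qquad g(x^*)\ge 0,\qquad \langle f(x^*),g(x^*)\rangle=0. \tag{1.1}$$

The choice $g(x)=x$ gives the nonlinear complementarity problem (NCP), which is called linear when $f$ is affine. See Facchinei and Pang (2003) for background.

### 1.1 Example applications

Complementarity problems describe traffic equilibria with nonadditive route costs (Gabriel and Bernstein 1997). They also arise at each time step when the pricing problem for an American option is discretized (Huang and Pang 1998).

### 1.2 Motivation and outline

An *NCP function* is a function $\phi:\mathbb R^2\to\mathbb R$ that vanishes exactly where $\min\{a,b\}=0$. Put

$$\Phi_i(x):=\phi(f_i(x),g_i(x)),\qquad \psi:=\tfrac12\phi^2,\qquad \Psi(x):=\sum_{i=1}^n\psi(f_i(x),g_i(x)). \tag{1.2}$$

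The solutions of (1.1) are the zeros of the *GCP function* $\Phi$, and hence of the *merit function* $\Psi\ge0$.

For the NCP, Yamashita and Fukushima (1995), Geiger and Kanzow (1996) and Chen and Pan (2008) studied descent methods for merit functions that do not evaluate derivatives of $f$. Tawhid et al. (2018) extended this approach to GCP$(f,g)$. Their global convergence theorem (Proposition 4.1 there) is the main subject of this paper.

Their proof first shows that the line search terminates. It then takes a convergent subsequence and separates two cases, according to whether the step sizes stay away from zero. If they do not, it passes to the limit in the last rejected test along a further subsequence. The base point, direction and step all vary in this limit, which is justified by the mean value theorem and continuity of $\nabla\Psi$. The textbook analysis of the Armijo rule rests on the same limit (Bertsekas 1999, Proposition 1.2.1).

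Two earlier ideas are closest to our argument.

- The convergence theories of Zangwill (1969) and Polak (1971) exclude an accumulation point by a decrease that is uniform near it. For a backtracking method, this uniformity has to be established. For instance, Truong and Nguyen (2018, Lemma 3.1) bound the steps from below on compact sets without critical points of a $C^1$ objective.
- Fliege and Svaiter (2000) hold a trial step fixed before passing to the limit. They use this device to handle the case of vanishing steps in a two-case proof.

We claim neither idea as new. The simplification comes from fixing the trial step at the outset and writing the test as a strict inequality. The one-point computation showing that the line search terminates then also gives the uniform decrease, because a strict inequality between continuous functions holds on an open set. Both the separate uniformity estimate and the case of vanishing steps disappear.

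Section 2 fixes notation and records one identity. Section 3 derives from it the stationary point theorems of Tawhid et al. (2018). Section 4 proves the convergence theorem, using only that identity.

### 1.3 Examples of GCP functions

Let $p>1$, $\theta\in(0,1]$, $\alpha\ge0$ and $t_+:=\max\{t,0\}$. The following families go back to Chen and Pan (2008) and Hu et al. (2009).

**Example 1** The generalized Fischer-Burmeister function $\phi_p$ is the case $\theta=1$ of

$$\phi_{\theta,p}(a,b):=a+b-\big(\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p\big)^{1/p}.$$

**Example 2** $\phi:=\phi_p+\alpha a_+b_+$.

**Example 3** $\phi:=\operatorname{sgn}(\phi_{\theta,p})\sqrt{\phi_{\theta,p}^2+\alpha c^2}$, where $c=a_+b_+$ or $c=(ab)_+$. The sign factor does not affect $\psi$.

These give all the merit functions listed by Tawhid et al. (2018) except the one built from $\phi_p+\alpha(ab)_+$ with $\alpha>0$. That function vanishes at $a=b=-(2+2^{1/p})/\alpha$. It is therefore not an NCP function and lies outside the hypotheses of their theorems.

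## 2 Preliminaries

We write $\nabla f(x)$ for the matrix whose $i$th column is $\nabla f_i(x)$. A matrix $M$, symmetric or not, is positive semi-definite if $s^TMs\ge0$ for all $s$. The partial derivatives of $\psi$ are $\nabla_a\psi$ and $\nabla_b\psi$, and $\operatorname{sgn}0=0$. Define

$$z_i(x):=\nabla_a\psi(f_i(x),g_i(x)),\qquad y_i(x):=\nabla_b\psi(f_i(x),g_i(x)).$$

Except in Corollary 4.2, we assume, as do Tawhid et al. (2018), that $f,g$ are $C^1$, that these partial derivatives exist, and that $\Psi$ is differentiable with gradient given by the chain rule:

$$\nabla\Psi(x)=\nabla f(x)z(x)+\nabla g(x)y(x). \tag{2.1}$$

Where $\nabla g(x)$ is nonsingular, put $M(x):=\nabla g(x)^{-1}\nabla f(x)$. Multiplying (2.1) by $s^T\nabla g(x)^{-1}$ gives

$$s^T\nabla g(x)^{-1}\nabla\Psi(x)=s^TM(x)z(x)+s^Ty(x)\qquad(s\in\mathbb R^n). \tag{2.2}$$

Conditions (ii) and (iii) of Theorem 3.1 in Tawhid et al. (2018) together say that

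$$\operatorname{sgn}z_i(x)=\operatorname{sgn}y_i(x)=\operatorname{sgn}\Phi_i(x)\qquad\text{for all } i \text{ and } x. \tag{2.3}$$

**Definition 2.1** (Tawhid 2008) The functions $f,g$ are *relatively monotone* if $\langle f(u)-f(v),g(u)-g(v)\rangle\ge0$ for all $u,v\in\mathbb R^n$.

The next proposition collects known properties of the examples (see Chen and Pan 2008; Hu et al. 2009; Gu and Tawhid 2014). It serves only to show that the theorems apply to them.

**Proposition 2.1** *In Examples 1–3, $\psi$ is $C^1$, and $\phi$, $\nabla_a\psi$, $\nabla_b\psi$ all have the sign of $\min\{a,b\}$. In particular, (2.1) and (2.3) hold and $z$ is continuous.*

*Proof* Let $L:=\{(a,b):\min\{a,b\}=0\}$ and write $\phi_{\theta,p}=a+b-N$. Since $N$ is the $p$-norm of an injective linear image of $(a,b)$, it is a strictly convex norm and is $C^1$ off the origin. For $u\ne0$, the functional $\nabla N(u)$ has maximum $1$ on the unit ball of $N$, attained only at $u/N(u)$. As $N(1,0)=N(0,1)=1$, both partial derivatives of $\phi_{\theta,p}$ are positive off $L$. Adding $\alpha a_+b_+$ preserves this property.

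Thus, in Examples 1 and 2, $\phi$ is locally Lipschitz, vanishes on $L$, and is $C^1$ with positive partial derivatives off $L$. Each line with direction $(1,1)$ meets $L$ exactly once, so $\phi$ has the sign of $\min\{a,b\}$. The local Lipschitz bound shows that $\nabla\psi=0$ on $L$ and that $\nabla\psi=\phi\nabla\phi$ tends to zero as a point of $L$ is approached. This settles these two examples.

In Example 3, $\psi=\frac12\phi_{\theta,p}^2+\frac\alpha2c^2$. The second term has the continuous gradient $\alpha c\cdot(b,a)$. Wherever $c>0$, both $a$ and $b$ have the sign of $\min\{a,b\}$, so the signs are unchanged. ∎

## 3 Minimizing the merit function

Fix $x^*$ and put $\varepsilon_i:=\operatorname{sgn}\min\{f_i(x^*),g_i(x^*)\}$. The values $1,0,-1$ correspond to the index sets $\mathcal P,\mathcal C,\mathcal N$ of Tawhid et al. (2018). Their notion of regularity, which extends those of De Luca et al. (1996) and Facchinei and Kanzow (1997), reads as follows.

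**Definition 3.1** Let $\nabla g(x^*)$ be nonsingular. The point $x^*$ is *relatively regular* if, for each $w\ne0$ with $\operatorname{sgn}w_i=\varepsilon_i$ for all $i$, there is $s\ne0$ with $\operatorname{sgn}s_i\in\{0,\varepsilon_i\}$ for all $i$ and $s^TM(x^*)w\ge0$. It is *strictly relatively regular* if the last inequality can always be made strict.

The following statement contains their Theorems 3.1 and 3.2. The computation is essentially theirs, arranged to give both results at once.

**Theorem 3.1** *Suppose that $\nabla g(x^*)$ is nonsingular, that $\operatorname{sgn}z_i(x^*)=\varepsilon_i$ for all $i$, and that one of the following holds:*

*(a) $x^*$ is relatively regular and $\operatorname{sgn}y_i(x^*)=\varepsilon_i$ for all $i$;*

*(b) $x^*$ is strictly relatively regular and $\operatorname{sgn}y_i(x^*)\in\{0,\varepsilon_i\}$ for all $i$.*

*Then $\nabla\Psi(x^*)=0$ if and only if $x^*$ solves GCP$(f,g)$.*

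*Proof* If $x^*$ is a solution, then $\varepsilon=0$, so $z(x^*)=y(x^*)=0$ and $\nabla\Psi(x^*)=0$. Otherwise, take the vector $s$ that Definition 3.1 supplies for $w=z(x^*)$. Both terms on the right of (2.2) are nonnegative. The second is positive under (a), and the first is positive under (b). Hence $\nabla\Psi(x^*)\neq0$. ∎

## 4 A descent direction algorithm

In this section $\nabla g(x)$ is nonsingular for every $x$, and the search direction is

$$d(x):=-(\nabla g(x)^{-1})^Tz(x). \tag{4.1}$$

**Algorithm 4.1** (Tawhid et al. 2018)

*Step 0.* Pick $x^0\in\mathbb R^n$ and $\sigma,\beta\in(0,1)$. Put $k:=0$.

*Step 1.* Stop if $\Psi(x^k)=0$.

*Step 2.* Put $d^k:=d(x^k)$.

*Step 3.* Let $m_k$ be the least integer $m\ge0$ for which

$$\Psi(x^k+\beta^md^k)\le(1-\sigma\beta^{2m})\Psi(x^k). \tag{4.2}$$

*Step 4.* Put $x^{k+1}:=x^k+\beta^{m_k}d^k$, increase $k$ by one and return to Step 1.

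**Theorem 4.1** *Suppose that (2.3) holds, that $z$ is continuous, and that $M(x)$ is positive semi-definite for every $x$. Then Algorithm 4.1 is well defined. It either stops at a solution of GCP$(f,g)$ or generates an infinite sequence all of whose accumulation points are solutions. If the level set $\{x:\Psi(x)\le\Psi(x^0)\}$ is bounded, this sequence has an accumulation point.*

*Proof* Since $\Psi$ and $d$ are continuous, the sets

$$U_m:=\{x:\ \Psi(x+\beta^md(x))<(1-\sigma\beta^{2m})\Psi(x)\},\qquad m=0,1,2,\dots,$$

are open. Every point $x$ that is not a solution lies in one of them. Indeed, the function

$$h(t):=\Psi(x+td(x))-(1-\sigma t^2)\Psi(x)$$

vanishes at $0$, and (2.2) with $s=z(x)$ gives

$$h'(0)=-z(x)^TM(x)z(x)-z(x)^Ty(x)<0, \tag{4.3}$$

by semi-definiteness, (2.3) and $\Phi(x)\ne0$. Hence $h(\beta^m)<0$ for large $m$. In particular, Step 3 always terminates, and by (4.2) the values $\Psi(x^k)$ decrease.

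Suppose that an accumulation point $x^*$ is not a solution, and fix $m$ with $x^*\in U_m$. Infinitely many iterates $x^k$ lie in the open set $U_m$. For each of them $m_k\le m$, so

$$\Psi(x^{k+1})\le(1-\sigma\beta^{2m})\Psi(x^k).$$

A nonnegative decreasing sequence that shrinks infinitely often by a fixed factor less than $1$ tends to zero. By continuity $\Psi(x^*)=0$, a contradiction.

Finally, the iterates remain in the level set, so they have an accumulation point if it is bounded. ∎

*Remark 4.1* Theorem 4.1 gives Proposition 4.1 of Tawhid et al. (2018), and its proof includes their Lemmas 4.1 and 4.2. Continuity of $z$ is automatic when $\psi$ is $C^1$, as in all the examples. The original statement leaves it implicit, and the original proof uses it to conclude that $d^k\to d^*$.

This continuity cannot simply be omitted. Take $n=1$, $f\equiv1$ and $g(x)=x$. Put $r(b):=b$ for $b\le1$ and $r(b):=(b-1)/(2b^2)$ for $b>1$. Define an NCP function by $\phi(a,b):=b\,a^{r(b)}$ for $a>0$ and $\phi(a,b):=\min\{a,b\}$ for $a\le0$. Then

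$$\Psi(x)=x^2/2,\qquad M=0,\qquad y(x)=x,\qquad z(x)=x^2r(x),$$

so every other hypothesis holds. Yet $x^k>1$ implies $x^{k+1}-1=(1-\beta^{m_k}/2)(x^k-1)>0$, while the only solution is $0$.

The next result recovers Corollaries 4.1–4.3 of Tawhid et al. (2018).

**Corollary 4.1** *Suppose that (2.3) holds, that $z$ is continuous, and that $f,g$ are relatively monotone. Then (4.3) holds at every non-solution, and the conclusions of Theorem 4.1 hold.*

*Proof* Given $x$ and $s$, put $v:=(\nabla g(x)^{-1})^Ts$. Then

$$s^TM(x)s=\langle\nabla f(x)^Tv,\nabla g(x)^Tv\rangle=\lim_{t\to0}\frac{\langle f(x+tv)-f(x),\,g(x+tv)-g(x)\rangle}{t^2}\ge0,$$

so Theorem 4.1 applies. ∎

The proof of Theorem 4.1 never compares derivatives of $\Psi$ at different points, so it also covers nonsmooth $f$. For the NCP, a derivative-free convergence result for monotone, locally Lipschitz functions is due to Fischer (1997).

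**Corollary 4.2** *Let $f$ be locally Lipschitz, let $g$ be $C^1$ with $\nabla g$ everywhere nonsingular, and let $f,g$ be relatively monotone. If $\psi$ is $C^1$ and (2.3) holds, then the conclusions of Theorem 4.1 hold.*

*Proof* The functions $\Psi$ and $d$ are continuous, so only (4.3) needs a substitute. Fix a non-solution $x$. For $t\downarrow0$, let $\Delta f,\Delta g$ be the increments of $f,g$ from $x$ to $x+td(x)$. Then $\Delta f=O(t)$ and $\Delta g=-tz(x)+o(t)$. Hence $\langle\Delta f,\Delta g\rangle\ge0$ gives $z(x)^T\Delta f\le o(t)$. Since $\psi$ is differentiable,

$$h(t)=z(x)^T\Delta f+y(x)^T\Delta g+o(t)\le-t\,z(x)^Ty(x)+o(t),$$

which is negative for small $t>0$. ∎

## Final remarks

The convergence proof consists of one derivative at one point, the openness of the sets $U_m$, and the contraction at each visit to $U_m$. Compactness is used only to produce an accumulation point.

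The algorithm itself is unchanged, and we refer to Tawhid et al. (2018) for numerical experiments. The argument gives no rate of convergence, because the index $m$ may grow as the iterates approach a solution.

## References

Bertsekas DP (1999) Nonlinear programming, 2nd edn. Athena Scientific, Belmont

Chen J-S, Pan S (2008) A family of NCP functions and a descent method for the nonlinear complementarity problem. Comput Optim Appl 40:389–404

De Luca T, Facchinei F, Kanzow C (1996) A semismooth equation approach to the solution of nonlinear complementarity problems. Math Program 75:407–439

Facchinei F, Kanzow C (1997) On unconstrained and constrained stationary points of the implicit Lagrangian. J Optim Theory Appl 92:99–115

Facchinei F, Pang J-S (2003) Finite-dimensional variational inequalities and complementarity problems. Springer, New York

Fischer A (1997) Solution of monotone complementarity problems with locally Lipschitzian functions. Math Program 76:513–532

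Fliege J, Svaiter BF (2000) Steepest descent methods for multicriteria optimization. Math Methods Oper Res 51:479–494

Gabriel SA, Bernstein D (1997) The traffic equilibrium problem with nonadditive path costs. Transp Sci 31:337–348

Geiger C, Kanzow C (1996) On the resolution of monotone complementarity problems. Comput Optim Appl 5:155–173

Gu W-Z, Tawhid MA (2014) Further application of $H$-differentiability to generalized complementarity problems based on generalized Fisher-Burmeister functions. Abstr Appl Anal 2014:468065

Hu S-L, Huang Z-H, Chen J-S (2009) Properties of a family of generalized NCP-functions and a derivative free algorithm for complementarity problems. J Comput Appl Math 230:69–82

Huang J, Pang J-S (1998) Option pricing and linear complementarity. J Comput Finance 2:31–60

Polak E (1971) Computational methods in optimization: a unified approach. Academic Press, New York

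Tawhid MA (2008) An unconstrained optimization technique for nonsmooth generalized complementarity problems, as cited in Tawhid et al. (2018) for Definition 2.1

Tawhid MA, Gu W-Z, Tran B (2018) A descent algorithm for generalized complementarity problems based on generalized Fischer-Burmeister functions. Comput Appl Math 37:1–26

Truong TT, Nguyen TH (2018) Backtracking gradient descent method for general $C^1$ functions, with applications to deep learning. arXiv:1808.05160

Yamashita N, Fukushima M (1995) On stationary points of the implicit Lagrangian for nonlinear complementarity problems. J Optim Theory Appl 84:653–663

Zangwill WI (1969) Nonlinear programming: a unified approach. Prentice-Hall, Englewood Cliffs
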